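# Polynomial-Size Oblivious Relaxations of SAT Need a Semidefinite Block of Nearly Linear Order to Refute Covering Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gap relaxation of de Klerk, van Maaren and Warners refutes a class of covering formulas on $n$ variables, the pigeonhole formulas among them, with one semidefinite constraint of order $n+1$. We determine how far this order can be reduced in an *oblivious* relaxation, that is, a fixed list of linear matrix inequalities, each switched on by the presence of certain clauses. Auxiliary variables and real coefficients are unrestricted, and no margin of infeasibility is required. For covering formulas with $N$ given long clauses of nearly equal length, where $N$ exceeds an absolute constant, the least number of constraints of order at most $k$ lies between $(n/(512kN^3\ln n))^{N/20}$ and $(5n/k)^N+n^2$. For suitable $N$, polynomial size therefore forces order $\Omega(n/\ln^4 n)$, and order $n^{1-\gamma}$ forces size $2^{n^{\gamma/4}}$. Up to a factor two, the same lower bound holds for oblivious relaxations sandwiched between the clique number and the chromatic number. Thus the order of Lovász' $\vartheta$-program is optimal up to logarithmic factors. For the pigeonhole formula with $H$ holes and shuffled variable names, polynomial size forces order $\Omega(H/\ln^4H)$.

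**Key words:** satisfiability problem, semidefinite relaxation, block size, pigeonhole formula, sandwich theorem, lower bound.

## 1. Introduction

A convex relaxation of the satisfiability problem (SAT) proves a formula unsatisfiable by being infeasible. De Klerk, van Maaren and Warners [6] introduced a particularly economical one, the *gap relaxation*. It has one linear inequality per clause and a single semidefinite constraint of order $n+1$, where $n$ is the number of variables. They showed that it refutes a class of covering formulas that includes the pigeonhole formulas, without being told anything about their structure. They also deduced a sandwich theorem resembling that of Lovász [17].

The expensive part of this relaxation is the large matrix. Linear inequalities, second-order cones and small semidefinite blocks are much cheaper to handle, so one would like to trade the large block for many small ones. In this paper we find the rate of exchange.

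We consider all relaxations in which the formula merely selects constraints from a list fixed in advance (Definition 2.1). Fix $N$ long clauses of nearly equal length. Let $s(n,N,k)$ be the least length of such a list that has blocks of order at most $k$ and refutes every covering formula with these long clauses. For $N$ above an absolute constant and $1\le k\le n$, we prove

$$\Gamma(n,N,k):=\Big(\frac{n}{512\,kN^3\ln n}\Big)^{N/20}\;<\;s(n,N,k)\;\le\;\Big(\frac{5n}{k}\Big)^N+n^2. \tag{1}$$

Hence $s(n,N,k)=(n/k)^{\Theta(N)}$ when $N\ge\ln n$ and $k\le n/(512N^3\ln n)^2$. Taking $N$ of order $\ln n$ shows that a list of polynomial length needs a block of order $\Omega(n/\ln^4n)$. Lists of length at most $\Gamma$ even fail on almost all covering formulas. We obtain related bounds for the pigeonhole formula itself and for the sandwich theorem.

Small blocks have been studied for the representation and approximation of convex sets. Fawzi and Parrilo [9] proved that the cut polytope needs exponentially many blocks of any fixed order. Fawzi [8] and Averkov [2] showed that certain cones have no exact representation with small blocks. Braun et al. [4] and Song and Parrilo [23] limited the approximation of semidefinite programs by linear programs and by smaller blocks. These results prescribe a set or an objective function, together with an accuracy. A refutation has more freedom: it may weight the clauses arbitrarily and succeed by an arbitrarily small margin. The lower bounds for general semidefinite formulations [15, 14, 19] concern total size, which for our formulas is polynomial.

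For $k=1$ our model is essentially the weak monotone linear programming gate of de Oliveira Oliveira and Pudlák [7]; see also [12, 18]. Our theorems include this case, but our subject is the dependence on $k$. The closest earlier work is that of Sheshadri [22]. He proves exponential lower bounds for Lovász–Schrijver refutations, including those of clique–coloring formulas, and for monotone circuits of rational linear programs whose bit length is charged.

We use signed weights of the same general form as in [22]: a truncated local law, averaged over spread families and corrected by a projection so that certain sums vanish exactly. Related ideas occur in [5, 11, 20]. Three further ingredients let us reach blocks of nearly linear order:

1. an exact, simultaneous decomposition of matrix-valued functions that is insensitive to the magnitudes of their entries (Lemma 3.3);
2. a concentration estimate that loses only one factor $k$ (Lemma 4.3);
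3. a projection argument that works when every variable is colored independently, with no binary encoding of the colors (Lemma 4.4).

Section 2 defines the model and proves the upper bound. Sections 3 and 4 construct the signed weights. In Section 5 we apply them to covering formulas, pigeonhole formulas and graph coloring, and Section 6 discusses the scope of the results.

### 1.1. COVERING FORMULAS

We identify a CNF formula with its set of clauses. Let $2\le N\le n$ and put $h=N-1$. Fix a partition $S_1,\dots,S_N$ of $[n]=\{1,\dots,n\}$ into sets of size $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$. For a *coloring* $c:[n]\to\mathbb Z_h$, the formula $\Phi_c$ consists of the long clauses

$$\bigvee_{u\in S_i}p_u,\qquad 1\le i\le N,$$

and the short clauses

$$\neg p_u\vee\neg p_v,\qquad u\ne v,\quad c(u)=c(v).$$

These are the formulas $\Phi_{CP}$ of [6, Section 6.1] with first partition $S_1,\dots,S_N$. They are unsatisfiable, since the long clauses require $N$ true variables and the short ones allow at most $N-1$. By $\mathcal U(n,N)$ we denote the set consisting of the $N$ long clauses and all $\binom n2$ clauses $\neg p_u\vee\neg p_v$.

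### 1.2. NOTATION

We write $\mathbb S^k$ for the real symmetric matrices of order $k$, and $\mathbb S^k_+$ for the positive semidefinite ones. The inner product is $\langle A,B\rangle=\mathbf{Tr}\,AB$, with norm $\|\cdot\|_F$. The vector $\mathbf 1_T$ is the indicator of the set $T$. All random choices are uniform, and $\|\cdot\|_q$ is the $L^q$-norm of a random variable. Throughout, $N_0$ is a sufficiently large absolute constant.

## 2. Relaxations with Small Blocks

### 2.1. OBLIVIOUS RELAXATIONS

DEFINITION 2.1. Let $\mathcal U$ be a set of clauses. An *oblivious relaxation* $\mathcal R$ over $\mathcal U$ is a list of constraints

$$L_j(z)\succeq0,\qquad 1\le j\le r,$$

each with a *trigger* $\Lambda_j\subseteq\mathcal U$. Here $z$ is a real vector of any finite dimension, and $L_j$ is an affine map into the symmetric matrices of some order.

For $\Phi\subseteq\mathcal U$, the system $\mathcal R(\Phi)$ consists of the constraints with $\Lambda_j\subseteq\Phi$. We require $\mathcal R(\Phi)$ to be feasible whenever $\Phi$ is satisfiable. If $\mathcal R(\Phi)$ is infeasible, then $\mathcal R$ *refutes* $\Phi$. The *size* of $\mathcal R$ is $r$, and its *order* is the largest order of an $L_j$.

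Triggers may be empty or arbitrarily large, and the list need not be efficiently computable. When the order is at most $k$, we pad with zeros so that all $L_j$ have order exactly $k$.

EXAMPLE. The gap relaxation has as variables a vector $y$ and a symmetric matrix $Y$ with unit diagonal. The constraint

$$\begin{bmatrix}Y&y\\y^T&1\end{bmatrix}\succeq0$$

has the empty trigger. A clause of length $\ell$ with signed incidence vector $a$ triggers $a^TYa-2a^Ty\le\ell(\ell-2)$. Over $\mathcal U(n,N)$ this relaxation has size $O(n^2)$ and order $n+1$, and it refutes every $\Phi_c$ by [6, Theorem 6.1].

The cuts of Karloff and Zwick [13], the cuts for pairs of clauses in [6, Section 8.2], and each fixed level of the usual lift-and-project hierarchies also give oblivious relaxations of polynomial size.

DEFINITION 2.2. The number $s(n,N,k)$ is the least size of an oblivious relaxation over $\mathcal U(n,N)$ of order at most $k$ that refutes every $\Phi_c$.

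### 2.2. AN UPPER BOUND

The order can be reduced by writing the large matrix as a sum of small principal blocks, as in the notion of factor width [3].

LEMMA 2.1. *For $1\le k\le n$ we have $s(n,N,k)\le(5n/k)^N+n^2$.*

*Proof.* Put $t=\max(1,\lfloor k/N\rfloor)$, so that $t\ge k/(2N)$. Since $|S_i|\le2n/N$, we can split $S_i$ into at most $5n/k$ segments of size at most $t$. A *box* is a union of $N$ segments, one from each $S_i$.

If $k\ge N$, introduce for each box $B$ a matrix $Y^B\succeq0$ supported on $B\times B$. This is a constraint of order at most $k$. If $k<N$, let $Y^B=\lambda_B\mathbf 1_B\mathbf 1_B^T$ with a scalar $\lambda_B\ge0$. These constraints have empty triggers.

Put $Y=\sum_BY^B$ and always require $\mathbf{Tr}\,Y\le N$. The set of all long clauses triggers $\mathbf 1^TY\mathbf 1\ge N^2$, and the clause $\neg p_u\vee\neg p_v$ triggers $Y_{uv}\le0$. The size is at most $(5n/k)^N+\binom n2+2$.

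If a formula lacks a long clause, then $Y=0$ is feasible. If it contains them all and is satisfiable, choose one true variable in each $S_i$. The resulting set $x$ lies in a box, and $Y=\mathbf 1_x\mathbf 1_x^T$ is feasible.

Finally, suppose that $Y$ is feasible for $\Phi_c$. Summing over the color classes $T$ and using the Cauchy–Schwarz inequality, we obtain

$$N^2\le\Big\|\sum_TY^{1/2}\mathbf 1_T\Big\|^2\le h\sum_T\mathbf 1_T^TY\mathbf 1_T\le h\,\mathbf{Tr}\,Y\le hN,$$

a contradiction. □

### 2.3. GEOMETRICAL IDEA OF THE LOWER BOUND

Consider the assignments with exactly one true variable in each $S_i$. Each of them gives a point $z_x$ that obeys all constraints triggered by clauses it satisfies. We shall find a feasible point of $\mathcal R(\Phi_c)$ in the *affine* hull of the $z_x$.

The coefficients of this affine combination have two tasks. The positive semidefinite values of each $L_j$ must still sum to a positive semidefinite matrix. The values coming from assignments that violate the trigger must cancel exactly, because we have no bound on their magnitude.

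## 3. A Change of Density for Matrix-Valued Functions

### 3.1. TRANSVERSALS AND PARAMETERS

In Sections 3 and 4 we assume that $N_0\le N\le n$, $k\ge1$ and $1\le r\le\Gamma(n,N,k)$. We put

$$m=\lfloor n/N\rfloor,\qquad\kappa=128\,kN^2\ln m,\qquad d=\lceil N/20\rceil.$$

Since $m\ge n/(2N)$, we have $1\le r\le(m/(2\kappa))^{N/20}$. Therefore

$$m\ge2\kappa,\qquad m\ge N^2,\qquad m\ge k+1,\qquad 2r\le(m/\kappa)^d\le m^d.\tag{2}$$

The elements of $[N]\times[m]$ are called *cells*, and cell $(i,t)$ lies in *row* $i$. A *pattern* is a set $\alpha$ of cells with at most one cell in each row, and $\operatorname{row}(\alpha)$ is the set of its rows. A pattern with two cells is a *pair*. A pattern with $N$ cells is a *transversal*, and $X$ is the set of all $m^N$ transversals. There are at most $2^Nm^d$ patterns with at most $d$ cells.

DEFINITION 3.1. Let $A:X\to\mathbb S^k_+$ and let $\alpha$ be a pattern. The set $\mathcal C(A,\alpha)$ consists of the functions $v:X\to\mathbb R_{\ge0}$ with the following properties, where $M=\sum_xv(x)A(x)$:

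(a) $v(x)=0$ unless $\alpha\subseteq x$;

(b) $\sum_{x\supseteq\beta}v(x)A(x)\preceq k\kappa^{-|\beta|}M$ for every pattern $\beta$ that shares no row with $\alpha$;

(c) $v(x)A(x)\preceq km^{d-N}M$ for every $x$.

These conditions are homogeneous linear equations and linear matrix inequalities in $v$. Hence $\mathcal C(A,\alpha)$ is a closed convex cone. Condition (b) says that, outside $\alpha$, the matrix-valued measure $vA$ is spread out in every direction of $\mathbb R^k$ at once.

### 3.2. ONE FUNCTION

We begin with a form of Lewis' change of density [16]; compare also Forster [10].

LEMMA 3.1. *Let $Y$ be a finite nonempty set and $A:Y\to\mathbb S^k_+$. There is a probability vector $v$ on $Y$ such that*

$$v(x)A(x)\preceq\frac k{|Y|}\sum_{x'\in Y}v(x')A(x')\qquad\text{for all }x\in Y.$$

*Proof.* Suppose first that every $A(x)$ is positive definite. For positive $v$ put $M=\sum_xv(x)A(x)$ and

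$$F(v)=\ln\det M-\frac k{|Y|}\sum_x\ln v(x).$$

The function $F$ is invariant under scaling of $v$, and it tends to infinity at the boundary of the probability simplex. So it has a minimizer in the simplex, at which all its partial derivatives vanish. This gives $v(x)\,\mathbf{Tr}(M^{-1}A(x))=k/|Y|$. The largest eigenvalue of $v(x)M^{-1/2}A(x)M^{-1/2}$ is at most its trace, and the claim follows.

In general, apply this to $A+\epsilon I$ and take a limit point of the resulting probability vectors as $\epsilon\downarrow0$. □

We combine this with the usual extraction of a spread subfamily [11, 1].

LEMMA 3.2. *Let $A:X\to\mathbb S^k_+$, and let $Y\subseteq X$ with $|Y|\ge|X|/(2r)$. Then $Y$ supports a nonzero element of $\mathcal C(A,\alpha)$ for some pattern $\alpha$ with $|\alpha|\le d$.*

*Proof.* Write $Y_\alpha=\{x\in Y:x\supseteq\alpha\}$, and choose $\alpha$ to maximize $\kappa^{|\alpha|}|Y_\alpha|$. By (2),

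$$(\kappa/m)^dm^N\le|Y|\le\kappa^{|\alpha|}|Y_\alpha|\le(\kappa/m)^{|\alpha|}m^N.$$

Thus $|\alpha|\le d$ and $|Y_\alpha|\ge m^{N-d}$. By maximality, $|Y_{\alpha\cup\beta}|\le\kappa^{-|\beta|}|Y_\alpha|$ whenever $\beta$ shares no row with $\alpha$.

Apply Lemma 3.1 on $Y_\alpha$ and extend $v$ by zero. Then (a) holds, and $v(x)A(x)\preceq kM/|Y_\alpha|$ for all $x$. This gives (c), and summing it over $Y_{\alpha\cup\beta}$ gives (b). □

### 3.3. MANY FUNCTIONS AT ONCE

Repeated use of Lemma 3.2 would decompose most of $X$ and leave a small remainder. We cannot afford a remainder, since $A$ may be enormous on it. A separation argument avoids it altogether.

LEMMA 3.3. *Let $A_1,\dots,A_r:X\to\mathbb S^k_+$, and let $A_0$ be the constant function $I$. There is a probability vector $w\in\mathcal C(A_0,\emptyset)$ that has, for each $j=1,\dots,r$, a decomposition*

$$w=\sum_{|\alpha|\le d}w_{j,\alpha},\qquad w_{j,\alpha}\in\mathcal C(A_j,\alpha).$$

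*Proof.* Let $\mathcal D_0$ be the set of probability vectors in $\mathcal C(A_0,\emptyset)$. For $j\ge1$, let $\mathcal D_j$ be the convex hull of the probability vectors in the cones $\mathcal C(A_j,\alpha)$ with $|\alpha|\le d$. These sets are compact and convex, and we must show that they have a common point.

Every subset of $X$ of density at least $1/2$ supports an element of $\mathcal D_0$. Indeed, its uniform distribution gives the event $x\supseteq\beta$ probability at most $2m^{-|\beta|}$, and $m\ge2\kappa$. For $j\ge1$, every subset of density at least $1/(2r)$ supports an element of $\mathcal D_j$, by Lemma 3.2. In particular, no $\mathcal D_j$ is empty.

Suppose that there is no common point. Then $\mathcal D_0\times\dots\times\mathcal D_r$ can be strictly separated from the subspace of all vectors $(w,\dots,w)$. So there are $\phi_0,\dots,\phi_r\in\mathbb R^X$ with

$$\sum_j\phi_j=0,\qquad\sum_j\min_{v\in\mathcal D_j}\phi_j^Tv>0.$$

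By adding to the $\phi_j$ constants that sum to zero, we make each of these minima positive.

The sets $Y_j=\{x:\phi_j(x)\le0\}$ cover $X$. Hence $Y_0$ has density at least $1/2$, or some other $Y_j$ has density at least $1/(2r)$. In either case some $Y_j$ supports an element $v\in\mathcal D_j$. Then $\phi_j^Tv\le0$, a contradiction. □

## 4. Signed Weights on Transversals

In this section $c$ is a random coloring of the cells with colors in $\mathbb Z_h$. For a pattern $\alpha$, the vector $c_\alpha\in\mathbb Z_h^{\operatorname{row}(\alpha)}$ lists the colors of its cells. We put $\zeta=\exp(2\pi\sqrt{-1}/h)$. The characters of $\mathbb Z_h^N$ are the functions $y\mapsto\zeta^{\langle\xi,y\rangle}$, and the *support* of such a character is $\{i:\xi_i\ne0\}$.

### 4.1. A LOCALLY INJECTIVE LAW

Let $D=\lfloor h/2\rfloor$ and $b=D-d$. For $J\subseteq[N]$ with $|J|\le D$, define on $\mathbb Z_h^N$

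$$\pi_J(y)=\frac{h^{|J|}}{h(h-1)\cdots(h-|J|+1)}\cdot\mathbf 1[\text{the }y_i,\ i\in J,\text{ are distinct}].$$

This is the density of a random injective coloring of $J$.

Averaging $\pi_J$ over $y_i$, for $i\in J$, gives $\pi_{J\setminus\{i\}}$. Hence a given character has the same Fourier coefficient in all $\pi_J$ for which $J$ contains its support. Let $P$ be the sum of all characters with support of size at most $D$, taken with these coefficients.

For $|K|\le d$ and $J\cap K=\emptyset$, let $P_{K,J}$ be the part of $P$ formed by the characters whose support outside $K$ is exactly $J$. Put

$$P_K^{\rm lo}=\sum_{|J|\le b}P_{K,J},\qquad P_K^{\rm hi}=P-P_K^{\rm lo}.$$

All these functions are real. The function $P_{K,J}$ depends only on the coordinates in $K\cup J$ and has mean zero in each coordinate of $J$. Every character in $P_K^{\rm hi}$ has support of size greater than $b$.

LEMMA 4.1. *For $|K|\le d$ and $|J|\le b$ we have, pointwise,*

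$$P_{K,\emptyset}=\pi_K,\qquad|P_{K,\{i\}}|\le\pi_K,\qquad|P_{K,J}|\le3^{|J|}\pi_K,\qquad|P_K^{\rm lo}|\le4^N\pi_K.$$

*In particular, $P_K^{\rm lo}(y)=0$ if two coordinates of $y$ in $K$ are equal.*

*Proof.* Since $|K\cup J|\le D$, we have $\sum_{J'\subseteq J}P_{K,J'}=\pi_{K\cup J}$. Möbius inversion gives

$$P_{K,J}=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\pi_{K\cup J'}.$$

From $D\le h/2$ it follows that $0\le\pi_{K\cup J'}\le2^{|J'|}\pi_K$. This yields the first three assertions, and summation over $J$ yields the last. □

### 4.2. CONCENTRATION OF THE LOW PART

We use two published inequalities.

*Matrix Hoeffding inequality* [24, Theorem 1.3]. Let $Z_u$ be independent random symmetric matrices of order at most $k$, with mean zero. Suppose that $Z_u^2\preceq B_u^2$ for fixed symmetric matrices $B_u$ with $\sum_uB_u^2\preceq\sigma^2I$. Then, for $t\ge0$,

$$\Pr\Big[\lambda_{\min}\Big(\sum_uZ_u\Big)\le-t\Big]\le k\exp\big(-t^2/(8\sigma^2)\big).$$

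*Rio's inequality* [21, Proposition 2.1]. If $q\ge2$ and the real random variables $U,V\in L^q$ satisfy $\mathbb E[V\mid U]=0$, then

$$\|U+V\|_q^2\le\|U\|_q^2+(q-1)\|V\|_q^2.$$

LEMMA 4.2. *Let $f=\sum_\beta f_\beta$, where $\beta$ runs over sets of cells. Suppose that the real function $f_\beta$ depends only on the colors of the cells in $\beta$ and has mean zero in each of them. Then, for $q\ge2$,*

$$\|f\|_q^2\le\sum_\beta q^{|\beta|}\|f_\beta\|_\infty^2.$$

*Proof.* We use induction on the number of cells, the case of no cells being trivial. Choose a cell $u$ and write $f=U+V$, where $V$ collects the terms with $u\in\beta$. The induction hypothesis bounds $\|U\|_q^2$ by the terms with $u\notin\beta$. Applied for each fixed color of $u$, it also gives

$$\|V\|_q^2\le\sum_{\beta\ni u}q^{|\beta|-1}\|f_\beta\|_\infty^2.$$

Since $\mathbb E[V\mid U]=0$, Rio's inequality completes the step. □

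LEMMA 4.3. *Let $v\in\mathcal C(A,\alpha)$ with $|\alpha|\le d$. Put $K=\operatorname{row}(\alpha)$ and $M=\sum_xv(x)A(x)$. With probability at least $1-(k+1)m^{-N}$,*

$$\sum_xv(x)P_K^{\rm lo}(c_x)A(x)\succeq\tfrac12\pi_K(c_\alpha)M.\tag{3}$$

*Proof.* Condition on $c_\alpha$ and put $\rho=\pi_K(c_\alpha)$. If $\rho=0$ or $M=0$, both sides of (3) vanish. Otherwise, note that the range of each $v(x)A(x)$ lies in that of $M$. After restricting to this range and applying a congruence, we may assume that $M=I$, of order at most $k$.

For a pattern $\beta$ that avoids the rows in $K$, put

$$B_\beta=\sum_{x\supseteq\beta}v(x)A(x),\qquad f_\beta=\rho^{-1}P_{K,\operatorname{row}(\beta)}(c_{\alpha\cup\beta}).$$

For each row set $J$ disjoint from $K$, the matrices $B_\beta$ with $\operatorname{row}(\beta)=J$ are positive semidefinite and sum to $I$. By property (b),

$$\sum_{\operatorname{row}(\beta)=J}B_\beta^2\preceq k\kappa^{-|J|}I.\tag{4}$$

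The left side of (3) equals $\rho(I+Z_1+Z_2)$, where

$$Z_1=\sum_{|\beta|=1}f_\beta B_\beta,\qquad Z_2=\sum_{2\le|\beta|\le b}f_\beta B_\beta.$$

Put $q=N\ln m$, so that $\kappa=128kNq$.

The terms of $Z_1$ are independent and have mean zero, and in them $|f_\beta|\le1$. By (4) we may take $\sigma^2=Nk/\kappa=1/(128q)$ in the matrix Hoeffding inequality. This gives

$$\Pr[\lambda_{\min}(Z_1)\le-1/4]\le k\exp(-q).$$

For $Z_2$ we use the Frobenius norm. This costs a second factor $k$, which is absorbed because each term carries at least two factors $1/\kappa$. Apply Lemma 4.2 to each entry of $Z_2$, and then use the triangle inequality in $L^{q/2}$, Lemma 4.1 and the trace of (4). With $\lambda=9qN/\kappa=9/(128k)$, we obtain

$$\big\|\,\|Z_2\|_F\big\|_q^2\le\sum_{2\le|\beta|\le b}(9q)^{|\beta|}\|B_\beta\|_F^2\le k^2\sum_{t\ge2}\frac{\lambda^t}{t!}\le k^2\lambda^2=\Big(\frac9{128}\Big)^2.$$

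By Markov's inequality, $\Pr[\|Z_2\|_F\ge1/4]\le(9/32)^q\le\exp(-q)$. Outside the two exceptional events, $I+Z_1+Z_2\succeq\frac12I$. □

### 4.3. EXACT CANCELLATION OF THE HIGH PART

A small change of the weights removes the high part completely. The use of a projection for this purpose is as in [22], and the dimension count is akin to the rank method of [20]. We carry it out on an auxiliary space that is much larger than $X$.

LEMMA 4.4. *Let $g_1,\dots,g_R:X\to\mathbb R$. Let $f_1,\dots,f_R:\mathbb Z_h^N\to\mathbb R$ be combinations of characters with supports of size greater than $b$. Then there are functions $\varepsilon_c:X\to\mathbb R$, one for each coloring $c$, such that*

$$\sum_x(1-\varepsilon_c(x))\,g_\ell(x)f_\ell(c_x)=0\qquad\text{for all }c\text{ and }\ell,\tag{5}$$

*and*

$$\mathbb E_c\mathbb E_x\,\varepsilon_c(x)^2\le R\,2^Nm^{-(b+1)/2}.$$

*Proof.* Let $\Omega$ be the set of arrays $\eta\in\mathbb Z_h^{[N]\times[m]}$ with exactly one zero in each row. The zeros of $\eta$ form a transversal $x(\eta)$, and all transversals arise equally often.

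Let $\Theta$ be the set of arrays with at most one zero in each row and with more than $b$ rows free of zeros. There are $(h-1)^m$ possible rows without a zero, and $m(h-1)^{m-1}$ with exactly one. Since $m\ge N^2$,

$$\frac{|\Theta|}{|\Omega|}=\sum_{t>b}\binom Nt\Big(\frac{h-1}m\Big)^t\le2^Nm^{-(b+1)/2}.$$

Define vectors in $\mathbb C^\Omega$ by

$$\psi_c(\eta)=\zeta^{\langle\eta,c\rangle},\qquad u_{\ell,c}(\eta)=g_\ell(x(\eta))\,f_\ell(c_{x(\eta)})\,\psi_c(\eta).$$

Expand $f_\ell$ in characters. We have $\zeta^{\langle\xi,c_{x(\eta)}\rangle}\psi_c(\eta)=\zeta^{\langle\theta,c\rangle}$, where $\theta$ arises from $\eta$ on replacing the zero in row $i$ by $\xi_i$, for every $i$. For the characters occurring in $f_\ell$, this array lies in $\Theta$. Collecting terms, we obtain

$$u_{\ell,c}=\sum_{\theta\in\Theta}\zeta^{\langle\theta,c\rangle}u'_{\ell,\theta},$$

with vectors $u'_{\ell,\theta}$ that do not depend on $c$. So the span of all the $u_{\ell,c}$ has dimension at most $R|\Theta|$. Let $\Pi$ be the orthogonal projection onto this span.

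Orthogonality of characters gives $\mathbb E_c\,\psi_c\psi_c^*=I$. Hence $\mathbb E_c\|\Pi\psi_c\|^2=\mathbf{Tr}\,\Pi\le R|\Theta|$.

Define $\varepsilon_c(x)$ as the average of $\operatorname{Re}\big(\psi_c(\eta)\overline{(\Pi\psi_c)(\eta)}\big)$ over the arrays $\eta$ with $x(\eta)=x$. The vector $\psi_c-\Pi\psi_c$ is orthogonal to $u_{\ell,c}$. Since $|\psi_c(\eta)|=1$, the real part of this relation is (5). Finally, Jensen's inequality gives $\mathbb E_x\varepsilon_c(x)^2\le\|\Pi\psi_c\|^2/|\Omega|$, and the stated bound follows. □

### 4.4. THE AVERAGING THEOREM

We can now prove the central result. A pair is *monochromatic* if its two cells have the same color.

THEOREM 4.1. *Let $N_0\le N\le n$ and $1\le r\le\Gamma(n,N,k)$. For $1\le j\le r$, let $A_j:X\to\mathbb S^k_+$. For each $j$ and each pair $e$, let $G_{j,e}:X\to\mathbb S^k$ vanish on the transversals that do not contain $e$. Then, for all but a fraction $2^{-N}$ of the colorings, there is $\mu:X\to\mathbb R$ such that*

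1. $\sum_x\mu(x)=1$;
2. $\sum_x\mu(x)A_j(x)\succeq0$ *for every $j$;*
3. $\sum_x\mu(x)G_{j,e}(x)=0$ *for every $j$ and every monochromatic pair $e$.*

*Proof.* Take $A_0$, $w$ and the $w_{j,\alpha}$ from Lemma 3.3. Put $w_{0,\emptyset}=w$, and $w_{0,\alpha}=0$ for $\alpha\ne\emptyset$. Let $M_{j,\alpha}=\sum_xw_{j,\alpha}(x)A_j(x)$. By (2) there are at most $2^Nm^{2d}$ indices $(j,\alpha)$. Since $d\ge2$, the same bound holds for the indices $(j,e)$.

Apply Lemma 4.4 to the following functions $g$ and $f$:

- $g$ is an entry of $w_{j,\alpha}A_j$, and $f=P^{\rm hi}_{\operatorname{row}(\alpha)}$;
- $g$ is an entry of $wG_{j,e}$, and $f=P^{\rm hi}_{\operatorname{row}(e)}$.

None of these depends on $c$, and $R\le2k^22^Nm^{2d}$.

Put $\delta=4^{-N-1}k^{-1}m^{-d}$. Call $c$ *good* if $\mathbb E_x|\varepsilon_c(x)|\le\delta$ and (3) holds for every $w_{j,\alpha}$, with $A=A_j$.

We have $b+1\ge N/2-d$, $d\le N/20+1$ and $k\le m$. By Markov's inequality, the first condition fails with probability at most

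$$\delta^{-2}R\,2^Nm^{-(b+1)/2}\le32\cdot64^Nk^4m^{4d-(b+1)/2}\le32\cdot64^Nm^{9-N/40}.$$

By Lemma 4.3, the second fails with probability at most $2^Nm^{2d+1-N}$. Since $m\ge N^2$, both bounds are below $2^{-N-1}$ when $N_0$ is large enough.

Fix a good coloring and put

$$\nu(x)=w(x)\,P(c_x)\,(1-\varepsilon_c(x)).$$

Let $e$ be a monochromatic pair. By (5), we may replace $P$ by $P^{\rm lo}_{\operatorname{row}(e)}$ in the sum $\sum_x\nu(x)G_{j,e}(x)$. Only transversals containing $e$ contribute, and on these $P^{\rm lo}_{\operatorname{row}(e)}(c_x)=0$ by Lemma 4.1. So the sum is zero.

Next let $0\le j\le r$. Again by (5),

$$\sum_x\nu(x)A_j(x)=\sum_\alpha\sum_xw_{j,\alpha}(x)\,P^{\rm lo}_{\operatorname{row}(\alpha)}(c_x)\,(1-\varepsilon_c(x))\,A_j(x).$$

Write $\rho_\alpha=\pi_{\operatorname{row}(\alpha)}(c_\alpha)\ge0$. Lemma 4.1 and property (c) give

$$\sum_xw_{j,\alpha}(x)P^{\rm lo}_{\operatorname{row}(\alpha)}(c_x)\varepsilon_c(x)A_j(x)\preceq4^N\rho_\alpha\,km^{d-N}\sum_x|\varepsilon_c(x)|\,M_{j,\alpha}\preceq\tfrac14\rho_\alpha M_{j,\alpha}.$$

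Together with (3), this shows that

$$\sum_x\nu(x)A_j(x)\succeq\tfrac14\sum_\alpha\rho_\alpha M_{j,\alpha}\succeq0.$$

For $j=0$ we have $\rho_\emptyset=1$ and $M_{0,\emptyset}=I$, so $\sum_x\nu(x)\ge1/4$. Dividing $\nu$ by its sum gives $\mu$. □

## 5. The Trade-off between Size and Order

### 5.1. COVERING FORMULAS

Suppose that the cells index distinct propositional variables $p_u$, possibly among others. For a pair $e=\{u,v\}$, let $\mathbf C_e=\neg p_u\vee\neg p_v$. Suppose also that a truth assignment $\sigma_x$ is given for each $x\in X$.

We say that a formula $\Phi$ *fits* a coloring $c$ of the cells if the following holds for every $x$: each clause of $\Phi$ that is false under $\sigma_x$ equals $\mathbf C_e$ for a monochromatic pair $e\subseteq x$.

LEMMA 5.1. *Let $N_0\le N\le n$. Let $\mathcal R$ be an oblivious relaxation over a clause set $\mathcal U$, of order at most $k$ and size $1\le r\le\Gamma(n,N,k)$. For all but a fraction $2^{-N}$ of the colorings $c$, the relaxation refutes no formula $\Phi\subseteq\mathcal U$ that fits $c$.*

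*Proof.* The clauses of $\mathcal U$ that are true under $\sigma_x$ form a satisfiable formula. Let $z_x$ be a feasible point for it. Fix an ordering of $\mathcal U$, and define:

- $A_j(x)=L_j(z_x)$ if $\sigma_x$ satisfies $\Lambda_j$, and $A_j(x)=0$ otherwise;
- $G_{j,e}(x)=L_j(z_x)$ if $e\subseteq x$ and $\mathbf C_e$ is the first clause of $\Lambda_j$ that is false under $\sigma_x$, and $G_{j,e}(x)=0$ otherwise.

These functions meet the hypotheses of Theorem 4.1. Let $c$ be a coloring for which $\mu$ exists, and put $z=\sum_x\mu(x)z_x$.

If $\Phi$ fits $c$ and $\Lambda_j\subseteq\Phi$, then for every $x$,

$$L_j(z_x)=A_j(x)+\sum_{e\text{ monochromatic}}G_{j,e}(x).$$

Since $L_j$ is affine and $\mu$ has sum one, $L_j(z)=\sum_x\mu(x)A_j(x)\succeq0$. Thus $z$ is feasible for $\mathcal R(\Phi)$. □

THEOREM 5.1. *Let $N_0\le N\le n$ and $1\le k\le n$. An oblivious relaxation over $\mathcal U(n,N)$ of order at most $k$ and size at most $\Gamma(n,N,k)$ refutes $\Phi_c$ for at most a fraction $2^{-N}$ of the colorings $c:[n]\to\mathbb Z_h$. Moreover, both inequalities in (1) hold.*

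*Proof.* Identify the cells of row $i$ with $m$ elements of $S_i$. Let $\sigma_x$ make exactly the variables in $x$ true. It satisfies all long clauses, and it falsifies a short clause of $\Phi_c$ only if that clause belongs to a monochromatic pair in $x$. So $\Phi_c$ fits the restriction of $c$ to the cells, and Lemma 5.1 applies. This gives the first assertion and the lower bound in (1). The upper bound is Lemma 2.1. □

COROLLARY 5.1.

(i) *If $N\ge\max(N_0,\ln n)$ and $1\le k\le n/(512N^3\ln n)^2$, then*
$$(n/k)^{N/40}<s(n,N,k)\le(n/k)^{2N}.$$

(ii) *Fix $C\ge1$ and let $N=\lceil20C\ln n\rceil$. For large $n$, an oblivious relaxation over $\mathcal U(n,N)$ of size at most $n^C$ that refutes $\Phi_c$ for at least half of the colorings has order $\Omega(n/\ln^4n)$. The implied constant depends on $C$.*

(iii) *Fix $0<\gamma\le1$ and let $N=\lfloor n^{\gamma/4}\rfloor$. For large $n$ and $k\le n^{1-\gamma}$, we have $s(n,N,k)\ge2^{n^{\gamma/4}}$.*

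*Proof.* In (i), the base of the power defining $\Gamma$ is at least $(n/k)^{1/2}$, and $n^2\le8^N$. In (ii), if $k\le n/(1536N^3\ln n)$, then $\Gamma\ge3^{N/20}\ge n^C$, and Theorem 5.1 applies. In (iii), the base is at least $n^{\gamma/4}/(512\ln n)$, which tends to infinity. □

By (ii), no oblivious relaxation of polynomial size can reproduce Theorem 6.1 of [6] while improving the order $n+1$ by more than a factor $O(\ln^4n)$.

### 5.2. PIGEONHOLE FORMULAS

A single unsatisfiable formula is always refuted by some trivial relaxation. To express that a relaxation has no advance knowledge of the pigeonhole formula, we shuffle the names of the variables.

Take $H+1$ pigeons $u$ and variables $p_{u,t}$ with $0\le t<H$. A *shuffle* $\tau$ gives each pigeon a permutation $\tau_u$ of $\{0,\dots,H-1\}$, and $p_{u,t}$ then means that $u$ sits in hole $\tau_u(t)$. The formula $\mathrm{PHP}_\tau$ has the long clauses $\bigvee_tp_{u,t}$, and the short clauses $\neg p_{u,t}\vee\neg p_{v,t'}$ for $u\ne v$ and $\tau_u(t)=\tau_v(t')$. The gap relaxation refutes it for every $\tau$.

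THEOREM 5.2. *Let $N_0\le N\le H+1$. An oblivious relaxation of order at most $k$ and size at most $\Gamma(H+1,N,k)$ refutes $\mathrm{PHP}_\tau$ for at most a fraction $2^{-N}$ of the shuffles. In particular, one of polynomial size that refutes at least half of them has order $\Omega(H/\ln^4H)$.*

*Proof.* We use Lemma 5.1 with $n=H+1$. Identify the cells with $Nm$ of the pigeons, and the colors with the holes $0,\dots,h-1$. Fix a shuffle $\tau'$, and let $p'_{u,t}$ be the variable that places $u$ in hole $t$ under $\tau'$. The variable indexed by cell $u$ is $p'_{u,0}$.

There are $H-h$ pigeons outside a transversal $x$. Choose a bijection $t_x$ from them to $\{h,\dots,H-1\}$. Let $\sigma_x$ make true exactly the variables $p'_{u,0}$ with $u\in x$ and $p'_{u,t_x(u)}$ with $u\notin x$.

Given a coloring $c$, define a shuffle $\tau$ as follows. If $u$ is a cell, then $\tau_u$ is $\tau'_u$ followed by the interchange of $0$ and $c(u)$. Otherwise $\tau_u=\tau'_u$. Under $\tau$, the assignment $\sigma_x$ places $u\in x$ in hole $c(u)$, and it places the other pigeons in distinct holes numbered at least $h$. Hence $\mathrm{PHP}_\tau$ fits $c$.

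For each $\tau'$, the formula $\mathrm{PHP}_\tau$ is therefore refuted for at most a fraction $2^{-N}$ of the colorings. For each $c$, the shuffle $\tau$ is uniform when $\tau'$ is. Averaging proves the first assertion. The second follows as in Corollary 5.1(ii). □

### 5.3. APPLICATION TO THE SANDWICH THEOREM

Now let the triggers be sets of edges on a fixed set $V$ of $n$ vertices. For a graph $G$ on $V$, let $\mathcal R(G)$ consist of the constraints whose triggers lie in $G$. We call the list *sandwiched at $h$* if $\mathcal R(G)$ is feasible whenever $G$ is $h$-colorable, and infeasible whenever $G$ has a clique of size $h+1$.

The coloring relaxation of [6, Section 6.2] is such a list. So is the test derived from Lovász' $\vartheta$-function [17], which asks for $Y\succeq0$ with unit diagonal and $Y_{uv}=-1/(h-1)$ on the edges. The latter has order $n$ and size $O(n^2)$.

THEOREM 5.3. *Let $N_0\le N\le n$. A list of order at most $k$ that is sandwiched at $h=N-1$ has size greater than $\Gamma(n,N,k)/2$. In particular, for fixed $C\ge1$ and $N=\lceil20(C+1)\ln n\rceil$, size at most $n^C$ requires order $\Omega(n/\ln^4n)$.*

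*Proof.* This time we average certificates of infeasibility. Suppose that $2r\le\Gamma(n,N,k)$, and identify the cells with $Nm$ of the vertices.

For a coloring $c$, let $G_c$ be the graph whose edges are the pairs that are not monochromatic. It is $h$-colorable, so it has a feasible point $z_c$. Choose $t>0$ with $L_j(z_c)\preceq tI$ for all $j$ and $c$.

For $x\in X$, let $\mathcal J(x)$ index the constraints triggered by the complete graph on $x$. These have no common solution. So the affine space of all tuples $(L_j(z))_{j\in\mathcal J(x)}$ misses the compact convex set of tuples $(Z_j)$ with $0\preceq Z_j\preceq tI$. By strict separation, there is a functional $\sum_j\langle W_j(x),\cdot\rangle$ that is constant on the affine space and takes only larger values on the compact set.

Split $W_j=W_j^+-W_j^-$ into its positive and negative parts, and put $W_j^\pm(x)=0$ for $j\notin\mathcal J(x)$. The minimum of the functional on the compact set is $-t\sum_j\mathbf{Tr}\,W_j^-(x)$. After scaling, we therefore have

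$$\sum_j\big(\langle W_j^+(x),L_j(z)\rangle+\langle W_j^-(x),tI-L_j(z)\rangle\big)=-1\qquad\text{for all }z.\tag{6}$$

Apply Theorem 4.1 to the $2r$ functions $W_j^\pm$. For each pair $e\in\Lambda_j$, take $G_{j,e}=W_j^+$, which vanishes unless $e\subseteq x$. Let all other $G_{j,e}$ be zero. Choose $c$ and $\mu$ as in the theorem, and put $\overline W_j^\pm=\sum_x\mu(x)W_j^\pm(x)$. These matrices are positive semidefinite, and they satisfy (6) as well.

Suppose that $\Lambda_j$ contains an edge outside $G_c$. If this edge is not a pair, then $W_j^+$ vanishes identically. If it is a pair, then it is monochromatic. In both cases $\overline W_j^+=0$. For every other $j$ we have $L_j(z_c)\succeq0$. So at $z=z_c$ every term of the averaged identity (6) is nonnegative, a contradiction.

The last assertion follows as in Corollary 5.1(ii). □

## 6. Remarks and Further Research

### 6.1. SCOPE OF THE BOUNDS

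Our bounds concern oblivious relaxations, and size counts the whole list of constraints. They do not bound the running time of an algorithm that first inspects the formula. Such an algorithm can read off the color classes of $\Phi_c$ and add one linear inequality for each. The theorems show that a large semidefinite block is the price of doing without this inspection, which is the feature emphasized in [6].

Large color classes are essential. In the mutilated chessboard formulas of [6], all sets of both partitions have at most four elements. One can list the at-most-one inequality for every set of at most four variables, triggered by the short clauses on that set. Together with the linear inequalities of the positive clauses, this gives an oblivious relaxation of order one and size $O(n^4)$ that refutes these formulas under every permutation of the variables. The two examples of [6] thus behave quite differently.

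### 6.2. OPEN QUESTIONS

We have not tried to optimize the constants, and two larger gaps remain. First, we do not know whether the factor $\ln^4n$ can be removed from Corollary 5.1(ii). Second, for shuffled pigeonhole formulas, the least order compatible with polynomial size lies between $\Omega(H/\ln^4H)$ and $H(H+1)+1$. Both questions involve blocks whose order exceeds the length of a long clause, a range in which condition (b) of Definition 3.1 gives no control over single cells.
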